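# The Order of Minimality Certified along Rays in a Convex Minimax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sufficient condition of Luu and Oettli for a minimax problem in $\mathbb R^m$ is studied when its derivatives of order $q$ are taken along rays only. Suppose that the active functions are convex, that their Taylor remainders are $O(\|x\|^{q+\gamma})$ with $0<\gamma\le1$, and that their gradients generate a polyhedral cone. Then the weakened condition yields a strict local minimizer of an explicit order, determined by $q$, $\gamma$ and the faces of the critical cone. For even $q$, convex $C^{q,\gamma}$ examples show that this order is exact for every finite family of gradients that can occur at a minimizer. No finite order is guaranteed for $C^q$ data, or for general smooth families indexed by an interval.

## 1. Introduction

This paper concerns the problem

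$$\text{minimize } F(x):=\sup_{\alpha\in Q}f_\alpha(x)\quad\text{subject to } g_\beta(x)\le0\ \ (\beta\in B),\quad x\in\mathbb R^m, \tag{P}$$

in which the index sets $Q$ and $B$ may be infinite.

Luu and Oettli [8, Theorem 3.3] proved that a feasible point $x_0$ is a strict local minimizer of order $k$ if the directional derivatives of the active $f_\alpha$ up to order $k$, and of the active $g_\beta$ up to order $p$, pass a positivity test. As in [12], these derivatives must control the data along all sequences $x_0+t_\nu d_\nu$ with $d_\nu\to d$. A test with $d_\nu=d$ involves only functions of one variable, and we ask how much of the theorem survives this simplification. Without convexity even minimality is lost: $\max\{v^2-y,\ y-2v^2\}$ passes the test at the origin with $k=2$, but is negative for $y=\frac32v^2\neq0$. For convex data the test clearly gives a strict minimizer, and the question is its order.

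For a single function, rays suffice in the second-order conditions for $C^{1,1}$ data [5]. They also determine the type of a smooth convex hypersurface [2], [9], [11]. For systems, exponentially large orders appear in the error bounds for convex quadratic inequalities [14], linear matrix inequalities [13] and convex polynomial inequalities [3]. The recent preprint [15] gives a framework for finite convex systems, with explicit exponents for convex polynomials and for strongly convex functions composed with affine mappings. These error bounds allow non-isolated solutions, which we do not treat. Their explicit exponents come from the special form of the functions, whereas we assume only convexity and a Taylor expansion at one point.

Put $q:=\max\{k,p\}$, let $0<\gamma\le 1$, and define

$$\Phi(a):=\max\Big\{qa,\ 1+(a-1)\Big(1+\frac{q-1}{\gamma}\Big)\Big\},\qquad \kappa_0:=1,\quad \kappa_{j+1}:=\Phi(\kappa_j). \tag{1.1}$$

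Suppose that the active $f_\alpha\in C^{k,\gamma}$ and $g_\beta\in C^{p,\gamma}$ are convex and that their gradients generate a polyhedral cone. We show that the test along rays gives a strict local minimizer of order $\kappa_n$, where $n$ is the length of a longest chain of nonzero faces of the critical cone. For even $q$ this order cannot be lowered.

If $\gamma=1$, then $\kappa_n=q^n$, the exponent of the polynomial chain examples in [7] and [3]. The second term in (1.1) is the larger one precisely when $a(1-\gamma)>1$. Hence for $q\ge2$ every $\gamma<1$ raises the exponential rate from $q$ to $1+(q-1)/\gamma$. For instance, $q=2$ and $\gamma=\frac12$ give the orders $2,4,10,28,82,\dots$.

Section 2 contains the sufficient condition, including a version for eigenvalue problems. Section 3 gives the matching examples. It also shows that neither the Hölder remainder nor the condition on the gradients can be omitted.

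## 2. Higher-Order Sufficient Conditions along Rays

Let $x_0$ be feasible with $F(x_0)$ finite. After a translation, $x_0=0$. The norm is Euclidean. The letters $c$ and $C$ denote positive constants which depend only on the data and may change from line to line.

**Definition 2.1:** Let $\kappa\ge1$ be real. The origin is a *strict local minimizer of order $\kappa$* for (P) if there is $c>0$ such that $F(x)>F(0)+c\|x\|^\kappa$ for all feasible $x\ne0$ near $0$.

Let $I$ be the disjoint union of the active sets

$$Q_0:=\{\alpha\in Q\mid f_\alpha(0)=F(0)\},\qquad B_0:=\{\beta\in B\mid g_\beta(0)=0\}.$$

For $i\in Q_0$ put $u_i:=f_i-F(0)$ and $k_i:=k$. For $i\in B_0$ put $u_i:=g_i$ and $k_i:=p$. If $B=\emptyset$, we take $p=k$.

**Basic Assumption 2.2:** *The functions $u_i$ $(i\in I)$ are finite and convex on a common ball about $0$. For each $i$ there is a polynomial $T_i$ of degree at most $k_i$ such that*

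$$u_i(x)=T_i(x)+O(\|x\|^{k_i+\gamma})\qquad(x\to0).$$

No uniformity in $i$ is required of the remainders. The expansion holds whenever $u_i$ is of class $C^{k_i,\gamma}$, that is, its derivative of order $k_i$ is locally Hölder continuous with exponent $\gamma$.

**Ray Condition 2.3:** *For every $d\ne0$ there is $i\in I$ such that*

$$\lim_{t\downarrow0}t^{-k_i}u_i(td)>0 .$$

These limits exist in $[-\infty,+\infty]$. Condition 2.3 is equivalent to hypothesis (3.1) of [8] for the choice

$$\varphi^{(j)}_\alpha(d):=\lim_{t\downarrow0}t^{-j}u_\alpha(td),\qquad \psi^{(j)}_\beta(d):=\lim_{t\downarrow0}t^{-j}u_\beta(td),$$

because a positive limit of one order makes the limits of all higher orders equal to $+\infty$.

**Example:** Let $f_1(v,y)=v^2-y$, $f_2(v,y)=y^2$ and $B=\emptyset$. Condition 2.3 holds with $k=2$, but $F(v,v^2)=v^4$, so the order is at least $4$. Theorem 2.5 below gives the order $4$. Theorem 3.3 of [8] does not apply for any $k$, since each of the two functions vanishes on a curve tangent to $d=(1,0)$.

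Let $\ell_i$ be the linear part of $T_i$, and put $h_i:=u_i-\ell_i$. By convexity $h_i\ge0$ on the common ball. The *critical cone* is

$$K:=\{d\mid \ell_i(d)\le0\ \ \forall i\in I\}.$$

For a closed convex cone $G$, let $n(G)$ be the largest length $n$ of a chain $G_1\subsetneq\dots\subsetneq G_n$ of nonempty faces of $G$ different from $\{0\}$. Then $n(\{0\})=0$ and $n(G)\le m$. If $K$ is polyhedral and $L:=K\cap(-K)$, then $n(K)=\dim K$ for $L=\{0\}$, and $n(K)=\dim K-\dim L+1$ otherwise.

**Regularity Condition 2.4:** *One of the following holds.*

(i) *The convex cone generated by the $\ell_i$ is polyhedral. In this case put $n:=n(K)$.*

(ii) *We have $q\ge2$, and there is a linear mapping $A$ from $\mathbb R^m$ to the symmetric $s\times s$ matrices such that $\sup_{i\in I}\ell_i(d)=\lambda_{\max}(A(d))$ for all $d$. In this case put $n:=\min\{m,s\}$.*

Part (i) is automatic if $I$ is finite. Part (ii) covers the minimization of the largest eigenvalue of a smooth symmetric matrix function, where $s$ is the multiplicity of that eigenvalue at $0$.

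**Theorem 2.5:** *Under Basic Assumption 2.2, Ray Condition 2.3 and Regularity Condition 2.4, the origin is a strict local minimizer of order $\kappa_n$ for (P).*

The proof rests on a lower bound for a convex function which remains informative far below the size of its Taylor remainder. For smooth functions, the fact that $V$ below is a subspace is familiar from [11].

**Lemma 2.6:** *Let $h\ge0$ be convex near the origin of a Euclidean space $E$, with $h(0)=0$. Suppose that $h(x)=T(x)+O(\|x\|^{j+\gamma})$, where $j\geq 1$ and $T$ is a polynomial of degree at most $j$. Put $\theta_j:=\gamma/(j-1+\gamma)$. Then $V:=\{v\mid T(tv)=0\ \forall t\in\mathbb R\}$ is a subspace, and for $x$ near $0$,*

$$\operatorname{dist}(x,V)\le C\big(h(x)^{1/j}+\|x\|^{1-\theta_j}h(x)^{\theta_j}\big). \tag{2.1}$$

**Proof:** We use induction on $\dim E$. If $T=0$, then $V=E$ and there is nothing to prove. Otherwise let $P$ be the lowest nonzero homogeneous part of $T$, and let $r$ be its degree. Since $P(x)=\lim_{t\downarrow0}t^{-r}h(tx)$, the form $P$ is convex and nonnegative. So $r\geq 2$ is even, and $W:=P^{-1}(0)$ is a proper subspace.

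For $w\in W$ and $0<t<1$ we have $P(x+w)\le(1-t)P(x/(1-t))+tP(w/t)$. Letting $t\downarrow0$, and then arguing in the same way with $-w$, we get $P(x+w)=P(x)$. Moreover,

$$P(y)\ge c_0\|y\|^r\quad(y\in W^\perp),\qquad h(x)=P(x)+O(\|x\|^{r+\eta}),$$

where $c_0>0$, $\eta:=\gamma$ if $r=j$, and $\eta:=1$ if $r<j$.

Write a small $x$ as $w+y$ with $w\in W$ and $y\in W^\perp$, and suppose that $y\ne0$. For $0<\delta\le\|y\|/2$ put

$$\tau:=\delta/\|y\|,\qquad t:=\delta/\|x\|,\qquad z:=(1-t)\tau y+tx .$$

Then $\|z\|\le2\delta$, and the component of $z$ in $W^\perp$ is $(\tau+t(1-\tau))y$. Since $r(1-\tau)\ge1$,

$$P(z)-P(\tau y)\ge r\tau^{r-1}t(1-\tau)P(y)\ge c_0t\delta^{r-1}\|y\| .$$

As $h$ is convex and nonnegative,

$$t\,h(x)\ge h(z)-h(\tau y)\ge c_0t\delta^{r-1}\|y\|-C_0\delta^{r+\eta}.$$

Division by $t$ gives $h(x)\ge\delta^{r-1}(c_0\|y\|-C_0\delta^\eta\|x\|)$. Choose

$$\delta:=c_1\min\{\|y\|,(\|y\|/\|x\|)^{1/\eta}\},$$

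where $0<c_1\le\frac12$ and $C_0c_1^\eta\le c_0/2$. We obtain

$$h(x)\ge c\,\|y\|\,\min\{\|y\|,(\|y\|/\|x\|)^{1/\eta}\}^{r-1}, \tag{2.2}$$

which is also true for $y=0\neq x$.

If $r=j$, then $T=P$ and $V=W$. Solving (2.2) for $\|y\|$ gives (2.1).

If $r<j$, then (2.2) reads $h(x)\ge c\|y\|^r$ for $\|x\|\le1$. Since $h(-y)=O(\|y\|^r)$, it follows that

$$h(w/2)\le\tfrac12h(x)+\tfrac12h(-y)\le Ch(x).$$

We have $V\subset W$, so the induction hypothesis for $h|_W$ shows that $V$ is a subspace. Applied at $w/2$, it bounds $\operatorname{dist}(w,V)$ by the right side of (2.1). Finally, $\|y\|\le Ch(x)^{1/r}\le Ch(x)^{1/j}$ near $0$. $\square$

**Proof of Theorem 2.5:** Let $V_i$ be the subspace given by Lemma 2.6 for $h_i$ and $j=k_i$. Condition 2.3 says that for every $d\ne0$ there is $i\in I$ with

$$\ell_i(d)>0,\qquad\text{or}\qquad \ell_i(d)=0\ \text{ and }\ d\notin V_i. \tag{2.3}$$

Put $\theta:=\theta_q$. For $j\le q$ and $a\ge1$ we have $\theta\le\theta_j\le1/j$ and $\Phi(a)\ge\max\{ja,\,1+(a-1)/\theta_j\}$. So for fixed $i$, small $x$ and $0<\varepsilon\le1$, inequality (2.1) gives

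$$h_i(x)\le C\varepsilon\|x\|^{\Phi(a)}\quad\Longrightarrow\quad \operatorname{dist}(x,V_i)\le C'\varepsilon^\theta\|x\|^a. \tag{2.4}$$

Any intersection of subspaces of $\mathbb R^m$ equals a finite subintersection, so (2.4) will be needed for finitely many $i$ only. We also use Hoffman's lemma [6] in the following form: for polyhedral cones $K_1,\dots,K_r$,

$$\operatorname{dist}\Big(x,\bigcap_jK_j\Big)\le C\sum_j\operatorname{dist}(x,K_j)\qquad(x\in\mathbb R^m). \tag{2.5}$$

Define $H(x):=\max\{0,\sup_{i\in I}u_i(x)\}$. At feasible points, $H(x)\le\max\{0,F(x)-F(0)\}$. It therefore suffices to prove

$$H(x)\ge c\|x\|^{\kappa_n}\qquad\text{for }x\text{ near }0. \tag{2.6}$$

In both cases we use facial reduction [4], as in [14] and [13].

*Case* (i). Let $G$ be a face of $K$, or let $G=\{0\}$. We prove by induction on $n(G)$ that

$$H(x)+\operatorname{dist}(x,G)\ge c\|x\|^{\kappa_{n(G)}}\qquad\text{for }x\text{ near }0. \tag{2.7}$$

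This is clear for $G=\{0\}$, so let $G\ne\{0\}$. Put $J:=\{i\mid\ell_i=0\text{ on }G\}$ and $V:=\bigcap_{i\in J}V_i$. Choose a finite $J'\subset J$ which gives the same intersection.

Let $d\ne0$ lie in the relative interior $\operatorname{ri}G$. Since $d\in K$, (2.3) gives an $i$ with $\ell_i(d)=0$ and $d\notin V_i$. The form $\ell_i$ is nonpositive on $G$ and vanishes at a relative interior point, so $i\in J$. Thus $V\cap\operatorname{ri}G\subset\{0\}$.

If $G$ is a subspace, then $V\cap G=\{0\}$, and we put $G':=\{0\}$. Otherwise $0\notin\operatorname{ri}G$, so the convex set $V\cap G$ misses $\operatorname{ri}G$. It then lies in a proper face $G'$ of $G$ [10, Theorem 11.6]. In either case $n(G')<n(G)$, and (2.5) gives

$$\operatorname{dist}(x,G')\le C\Big(\operatorname{dist}(x,G)+\sum_{i\in J'}\operatorname{dist}(x,V_i)\Big). \tag{2.8}$$

Put $a:=\kappa_{n(G)-1}$. Suppose that a small $x\ne0$ satisfies

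$$H(x)+\operatorname{dist}(x,G)\le\varepsilon\|x\|^{\Phi(a)},\qquad 0<\varepsilon\le1.$$

For $i\in J'$ we have $h_i(x)\le H(x)+\|\ell_i\|\operatorname{dist}(x,G)$. By (2.4) and (2.8),

$$H(x)+\operatorname{dist}(x,G')\le C\varepsilon^\theta\|x\|^a .$$

By induction the left side is at least $c\|x\|^a$. So $\varepsilon$ is bounded below by a positive constant, and (2.7) follows.

Finitely many of the $\ell_i$ generate the cone in 2.4(i), and these define $K$. Since $\ell_i\le u_i\le H$ near $0$, (2.5) gives $\operatorname{dist}(x,K)\le CH(x)$. Now (2.7) with $G=K$ yields (2.6).

*Case* (ii). The function $\lambda_{\max}\circ A$ is the support function of the compact convex set of forms $\langle Z,A(\cdot)\rangle$ with $Z\succeq0$ and $\operatorname{tr}Z=1$. Hence $\ell_i=\langle Z_i,A(\cdot)\rangle$ for some such $Z_i$.

Call a pair of subspaces $R\subset\mathbb R^s$, $W\subset\mathbb R^m$ *admissible* if $A(w)R=\{0\}$ for all $w\in W$, and $W\subset V_i$ whenever $\operatorname{range}Z_i\subset R$. We prove by induction on $s-\dim R$ that, for admissible pairs and $x$ near $0$,

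$$H(x)+\operatorname{dist}(x,W)\ge c\|x\|^{\kappa_l},\qquad l:=\min\{\dim W,\ s-\dim R\}. \tag{2.9}$$

The admissible pair $(\{0\},\mathbb R^m)$ then gives (2.6).

For $W=\{0\}$, (2.9) is clear. Otherwise, for each $d\in W\setminus\{0\}$, the index in (2.3) satisfies $\ell_i(d)\ge0$ and $\operatorname{range}Z_i\not\subset R$. Therefore $R\ne\mathbb R^s$, and no $A(d)$ with $d\in W$ is negative definite on $R^\perp$. By separation there is a nonzero $Y\succeq0$ with range in $R^\perp$ such that $\langle Y,A(w)\rangle=0$ for all $w\in W$. Put

$$R':=R\oplus\operatorname{range}Y,\qquad W':=\{w\in W\mid A(w)R'=\{0\}\}\cap\bigcap_{\operatorname{range}Z_i\subset R'}V_i .$$

The pair $(R',W')$ is admissible. If $W'=W$, the induction hypothesis gives (2.9) at once. Otherwise it gives

$$H(x)+\operatorname{dist}(x,W')\ge c\|x\|^a,\qquad a:=\kappa_{l-1}.$$

Suppose that $e:=H(x)+\operatorname{dist}(x,W)\le\varepsilon\|x\|^{\Phi(a)}$, where $x\ne0$ is small and $0<\varepsilon\le1$. Let $w$ be the projection of $x$ onto $W$. Since $\lambda_{\max}(A(x))\le H(x)$, the matrix $M:=C_1e\,\mathrm{Id}-A(w)$ is positive semidefinite for a suitable constant $C_1$. Also $\|M\|\le C\|x\|$.

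We have $\langle Y,M\rangle=C_1e\operatorname{tr}Y$, and $M=C_1e\,\mathrm{Id}$ on $R$. So the compression of $M$ to $R'$ has trace at most $Ce$. Using $\|M\xi\|^2\le\|M\|\,\xi^TM\xi$, we obtain for unit vectors $\xi\in R'$

$$|\xi^TA(w)\xi|\le Ce,\qquad \|A(w)\xi\|\le C\sqrt{e\|x\|}\le C\varepsilon^\theta\|x\|^a . \tag{2.10}$$

The last step uses $q\ge2$. The first estimate gives $|\ell_i(x)|\le Ce$, and hence $h_i(x)\le Ce$, whenever $\operatorname{range}Z_i\subset R'$.

The subspace $W'$ is the kernel of the linear mapping which sends $x$ to $x-w$, $A(w)|_{R'}$ and the projections of $x$ onto $V_i^\perp$ for finitely many such $i$. Hence (2.4) and (2.10) yield

$$H(x)+\operatorname{dist}(x,W')\le C\varepsilon^\theta\|x\|^a.$$

Again $\varepsilon$ is bounded below, which proves (2.9). $\square$

**Corollary 2.7:** *Let Basic Assumption 2.2 and Ray Condition 2.3 hold.*

(a) *If $0$ lies in the relative interior of the convex hull of the $\ell_i$, then the origin is a strict local minimizer of order $q$.*

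(b) *If $I$ is finite and $\gamma=1$, then it is a strict local minimizer of order $q^{n(K)}\le q^m$.*

**Proof:** In (a) the $\ell_i$ generate a subspace, so $K$ is a subspace and $n(K)\le1$. In (b) we have $\Phi(a)=qa$. $\square$

## 3. Lower Bounds for the Order

Throughout this section $q$ is even. We first construct convex functions of $z=(v,y)\in\mathbb R^2$ which have the Taylor polynomial $y^q$, but are very small along a sequence of slightly tilted segments.

**Lemma 3.1:** *Let $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$ with $\varepsilon_\nu\to0$, and let $0<\delta_{\nu+1}\le\delta_\nu/8$ for all $\nu\ge1$. There is a convex function $h\ge0$ of class $C^q$ on $\mathbb R^2$ whose Taylor polynomial of degree $q$ at $0$ is $y^q$, such that*

$$h(v,\varepsilon_\nu v)\le C\varepsilon_\nu\delta_\nu^{q-1}v\qquad(\nu\ge2,\ \ \delta_\nu\le v\le\delta_{\nu-1}/8). \tag{3.1}$$

*If $\varepsilon_\nu=\delta_\nu^\gamma$ for all $\nu$, then $h$ is of class $C^{q,\gamma}$.*

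**Proof:** Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\delta_0:=\infty$ and

$$\omega(r):=\sum_{\nu\ge1}(\varepsilon_\nu-\varepsilon_{\nu+1})\chi(r/\delta_\nu).$$

Then $\omega(r)=\varepsilon_\nu$ for $\delta_\nu\le r\le\delta_{\nu-1}/2$.

Fix also a smooth nondecreasing function $\lambda$ with $\lambda=0$ on $[0,\frac14]$, $\lambda'>0$ on $[\frac12,1]$ and $\lambda=1$ on $[2,\infty)$. The function

$$\Psi(z):=\int_0^{\|z\|}\lambda(t)\,dt$$

is smooth, convex and nonnegative. It vanishes for $\|z\|\le\frac14$, and its Hessian is positive definite for $\frac12\le\|z\|\le1$. It satisfies $\|D^j\Psi(z)\|\le C_j\|z\|^{1-j}$ for $j\ge0$ and $z\neq0$.

With a constant $M>0$ to be chosen, define

$$h:=h_0+Mh_1,\qquad h_0(z):=\big(y-\omega(\|z\|)v\big)^q,\qquad h_1(z):=\sum_{\mu\ge1}\varepsilon_\mu\delta_\mu^q\,\Psi(z/\delta_\mu).$$

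Let $r:=\|z\|$ lie in $[\delta_\nu/4,\delta_{\nu-1}/4]$. On this interval

$$\omega(r)=\varepsilon_{\nu+1}+(\varepsilon_\nu-\varepsilon_{\nu+1})\chi(r/\delta_\nu),$$

so $|\omega^{(j)}(r)|\le C_j\varepsilon_\nu r^{-j}$. Expanding the power in $h_0$, we get

$$\|D^j(h_0-y^q)(z)\|\le C_j\varepsilon_\nu r^{q-j}. \tag{3.2}$$

Only the terms with $\mu\ge\nu$ contribute to $h_1$ at $z$. Hence

$$\|D^jh_1(z)\|\le C_jr^{1-j}\sum_{\mu\ge\nu}\varepsilon_\mu\delta_\mu^{q-1}\le C_j'\varepsilon_\nu\delta_\nu^{q-1}r^{1-j}\le C_j''\varepsilon_\nu r^{q-j}. \tag{3.3}$$

The same bounds justify termwise differentiation away from $0$.

Thus $h-y^q$ is smooth away from $0$, and its derivatives of order $j\le q$ are $o(r^{q-j})$. So $h$ is of class $C^q$ and has the stated Taylor polynomial.

If $\varepsilon_\nu=\delta_\nu^\gamma$, then $\varepsilon_\nu\le(4r)^\gamma$ in (3.2) and (3.3). Therefore

$$\|D^q(h-y^q)(z)\|\le Cr^\gamma,\qquad \|D^{q+1}(h-y^q)(z)\|\le Cr^{\gamma-1}.$$

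These bounds give $\|D^qh(z)-D^qh(z')\|\le C\|z-z'\|^\gamma$. Indeed, the first applies when $\|z-z'\|\ge\frac12\max\{\|z\|,\|z'\|\}$, and otherwise we integrate the second along the segment.

We turn to convexity. Outside the origin and the annuli $\delta_\nu/2\le r\le\delta_\nu$, the function $h_0$ is locally an even power of a linear form, so $D^2h\succeq0$ there. On the $\nu$th annulus, (3.2) and the convexity of $y^q$ give

$$D^2h_0\succeq-C\varepsilon_\nu\delta_\nu^{q-2}\,\mathrm{Id}.$$

On the same annulus the $\nu$th term of $h_1$ has Hessian at least $c\,\varepsilon_\nu\delta_\nu^{q-2}\,\mathrm{Id}$, and the other terms are convex. Both constants are independent of $\nu$. For $M\ge C/c$ we thus have $D^2h\succeq0$ away from $0$, and also at $0$ by continuity.

Finally, let $z=(v,\varepsilon_\nu v)$ be as in (3.1). Then $\delta_\nu\le r\le2v\le\delta_{\nu-1}/4$, so $h_0(z)=0$. Now (3.1) follows from (3.3) with $j=0$. $\square$

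At a minimizer of a maximum of finitely many differentiable functions, $0$ lies in the convex hull of the active gradients. The next theorem shows that the order in Theorem 2.5 is attained for every family of gradients with this property.

**Theorem 3.2:** *Let $q$ be even and $0<\gamma\le1$. Let $\ell_1,\dots,\ell_N$ be linear forms on $\mathbb R^m$ whose convex hull contains $0$. Put $K:=\{d\mid\ell_i(d)\le0\ \forall i\}$ and $n:=n(K)$. Then there are convex $C^{q,\gamma}$ functions $f_1,\dots,f_N$ on $\mathbb R^m$ with $f_i(0)=0$ and $f_i'(0)=\ell_i$ such that*

(a) *Ray Condition 2.3 holds with $k=q$ and $B=\emptyset$;*

(b) *$\max_if_i(x_\nu)\le C\|x_\nu\|^{\kappa_n}$ along a sequence $x_\nu\to0$, $x_\nu\ne0$.*

*Consequently the origin is a strict local minimizer of order $\kappa_n$, and of no smaller order.*

**Proof:** If $K=\{0\}$, take $f_i=\ell_i$. Now let $n\ge1$. Put $\rho_1:=\frac12$ and $\rho_{\nu+1}:=\rho_\nu^{\kappa_n}/8$.

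For $2\le j\le n$ we first find a convex $C^{q,\gamma}$ function $h^{[j]}$ on $\mathbb R^2$, with Taylor polynomial $y^q$, such that

$$h^{[j]}(\rho_\nu,\rho_\nu^{\kappa_{j-1}})\le C\rho_\nu^{\kappa_j}\qquad(\nu\ge2). \tag{3.4}$$

Write $a:=\kappa_{j-1}$. If $a(1-\gamma)\le1$, then $\kappa_j=qa$, and we take $h^{[j]}:=y^q$. Otherwise $1<(a-1)/\gamma\le\kappa_n$, and we put

$$\varepsilon_\nu:=\rho_\nu^{a-1},\qquad \delta_\nu:=\rho_\nu^{(a-1)/\gamma}.$$

Then $\varepsilon_\nu=\delta_\nu^\gamma$ and $\delta_\nu\le\rho_\nu\le\delta_{\nu-1}/8$. Let $h^{[j]}$ be the function of Lemma 3.1. Inequality (3.1) at $v=\rho_\nu$ gives (3.4), because in this case

$$(a-1)+\frac{(q-1)(a-1)}\gamma+1=\Phi(a).$$

Next take a longest chain $G_1\subsetneq\dots\subsetneq G_n=K$ of nonzero faces. Put $G_0:=\{0\}$ and $S_j:=\operatorname{span}G_j$, so that $G_j=K\cap S_j$. Choose unit vectors $b_j\in G_j\setminus G_{j-1}$. Since $K$ is polyhedral and the chain is maximal, $S_j=S_{j-1}\oplus\mathbb Rb_j$ for $j\ge2$. Every $x\in\mathbb R^m$ therefore has a unique decomposition

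$$x=\pi(x)+\sum_{j=2}^n\xi_j(x)b_j+x',\qquad \pi(x)\in S_1,\quad x'\in S_n^\perp .$$

Define the convex functions

$$E_0:=0,\qquad E_1(x):=\|\pi(x)\|^q,\qquad E_j(x):=h^{[j]}\big(\langle\pi(x),b_1\rangle,\ \xi_j(x)\big)\quad(2\le j\le n).$$

Let $j(i)$ be the largest $j\in\{0,\dots,n\}$ such that $\ell_i$ vanishes on $G_j$. With $\sigma>0$ to be chosen, put

$$f_i:=\ell_i+\sigma E_{j(i)} .$$

Every $j\in\{1,\dots,n\}$ occurs as some $j(i)$. For $j=n$, take a vanishing convex combination of the $\ell_i$; each form with positive weight vanishes on $K$. For $j<n$, the face $G_j$ is the common zero set in $K$ of the forms $\ell_i$ which vanish on it. So one of these forms does not vanish on $G_{j+1}$.

To prove (a), let $d\ne0$. If $d\notin K$, then $\ell_i(d)>0$ for some $i$. If $d\in K$, let $j$ be minimal with $d\in G_j$, and choose $i$ with $j(i)=j$. Then $\ell_i(d)=0$, and

$$\lim_{t\downarrow0}t^{-q}f_i(td)=\begin{cases}\sigma\|d\|^q&\text{if }j=1,\\ \sigma\,\xi_j(d)^q&\text{if }j\ge2.\end{cases}$$

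This is positive, since $d\in S_j\setminus S_{j-1}$.

To prove (b), put

$$x_\nu:=\sum_{j=1}^n\rho_\nu^{\kappa_{j-1}}b_j\in K\qquad(\nu\ge2).$$

Then $\|x_\nu\|/\rho_\nu\to1$. By (3.4) and $\kappa_1=q$, we have $E_j(x_\nu)\le C\rho_\nu^{\kappa_j}$ for $1\le j\le n$.

If $j(i)=0$, then $f_i(x_\nu)=\ell_i(x_\nu)\le0$. Suppose that $j:=j(i)$ satisfies $1\le j<n$. The form $\ell_i$ is nonpositive on $K$ and vanishes on $S_j$ but not on $S_{j+1}$. Hence $\ell_i(b_{j+1})<0$, and

$$f_i(x_\nu)\le\big(\ell_i(b_{j+1})+\sigma C\big)\rho_\nu^{\kappa_j}\le0$$

if $\sigma$ is small enough. Finally, if $j(i)=n$, then $f_i(x_\nu)\le\sigma C\rho_\nu^{\kappa_n}$. This proves (b). The last assertion follows from (a), (b) and Theorem 2.5. $\square$

**Corollary 3.3:** *Let $q$ be even.*

(a) *Under 2.4(ii), the order $\kappa_{\min\{m,s\}}$ cannot be lowered for any $m,s\geq1$.*

(b) *Under 2.4(i), for each $n\geq1$, the order $\kappa_n$ cannot be lowered even for a single linear objective, with $k=1$ and $p=q$.*

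**Proof:** For (a), put $n:=\min\{m,s\}$. Apply Theorem 3.2 to the $s$ forms $-x_2,\dots,-x_n,0,\dots,0$, and let $A$ be the diagonal matrix with these entries. Here $n(K)=n$.

For (b), take the functions of Theorem 3.2, and minimize $y$ subject to $f_i(x)-y\le0$ in $\mathbb R^{m+1}$. Since $\max_i\ell_i\ge0$, the critical cone is $K\times\{0\}$. Outside this cone some linear part is positive, and on it Condition 2.3 follows from 3.2(a). The feasible points $(x_\nu,\max_if_i(x_\nu))$ exclude all orders below $\kappa_n$. $\square$

For $n\ge2$ the order $\kappa_n$ tends to infinity as $\gamma\downarrow0$. The last theorem treats the limiting case, and also the case in which Condition 2.4 is dropped.

**Theorem 3.4:** *Each of the following classes contains a problem on $\mathbb R^2$ with $B=\emptyset$ which satisfies Ray Condition 2.3, although the origin is not a strict local minimizer of any finite order.*

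(a) *The order $k=q$ is any given even number, $Q$ has two elements, and both functions are convex and of class $C^q$.*

(b) *We have $k=2$ and $Q=[-1,1]$, and the $f_\alpha$ are convex polynomials of degree at most two whose coefficients are $C^\infty$ functions of $\alpha$.*

**Proof:** (a) Put

$$\rho_1:=\tfrac12,\qquad \varepsilon_\nu:=\rho_\nu^{q-1},\qquad \delta_\nu:=\exp(-1/\rho_\nu),\qquad \rho_{\nu+1}:=\delta_\nu/8 .$$

Since $\delta_\nu\le\rho_\nu$, Lemma 3.1 applies and gives a function $h$. Take $f_1:=v^q-y$ and $f_2:=h$. Condition 2.3 is met by $f_1$ in directions with $y=0$, and by $f_2$ in all others. By (3.1),

$$F(\rho_\nu,\rho_\nu^q)\le C\exp(-1/\rho_\nu)\qquad(\nu\ge2).$$

(b) Put $f_0:=0$ and

$$f_\alpha(v,y):=\begin{cases}\exp(-1/|\alpha|)\,(y-\alpha v)&\text{if }\alpha>0,\\ \exp(-1/|\alpha|)\,(v^2-y)&\text{if }\alpha<0.\end{cases}$$

All indices are active. Condition 2.3 is met by $\alpha=-1$ in directions with $y\le0$, and by a small $\alpha>0$ in directions with $y>0$. For $\rho>0$, the value $f_\alpha(\rho,\rho^2)$ is positive only if $0<\alpha<\rho$. Hence $F(\rho,\rho^2)\le\rho^2\exp(-1/\rho)$. $\square$

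**Remarks:** (α) Odd orders reduce to even ones. Let $k=p\ge3$ be odd. Along a line through $0$, the lowest nonzero Taylor term of $h_i\ge0$ has even degree. So 2.2 and 2.3 remain true with $k-1$ in place of $k$ and $p$, and with $\gamma=1$. Theorem 2.5 then gives the order $(k-1)^n$. This is exact, because for $\gamma=1$ the functions in Theorem 3.2 are polynomials.

(β) The flat dependence on $\alpha$ in Theorem 3.4(b) is essential. If the set $\{\ell_i\mid i\in I\}$ is compact and subanalytic, then 2.2 and 2.3 give some finite order. Indeed, $K$ is then subanalytic, and so are its faces, which are intersections of $K$ with subspaces. The Łojasiewicz inequality [1, Theorem 6.4] states that continuous subanalytic functions on a compact subanalytic set satisfy $|\psi|\le C|\varphi|^\eta$ for some $\eta>0$ whenever $\varphi^{-1}(0)\subset\psi^{-1}(0)$. Use it in place of (2.5) in case (i) of the proof of Theorem 2.5. For some $\eta\in(0,1]$ and $x$ near $0$ we obtain

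$$\operatorname{dist}(x,K)\le CH(x)^\eta,\qquad H(x)+\operatorname{dist}(x,G')\le C\big(H(x)+\operatorname{dist}(x,G)\big)^{\theta\eta}.$$

Starting from $G=K$, we reach $G'=\{0\}$ in at most $m$ steps.
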